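# WHICH RANDOM PERTURBATIONS LEAD THE GENERALIZED GRADIENT METHOD TO CLARKE STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

*Ermol'ev and Norkin proposed evaluating generalized gradients at randomly perturbed iterates in order to obtain Clarke stationarity. We determine the laws for which this works, in dimension $n\ge2$, for bounded i.i.d. perturbations, steps $k^{-a}$ and radii $k^{-b}$ with $1/2<a\le1$, $0<b<a$. Their convergence theorem holds with the Clarke subdifferential on all generalized differentiable problems if and only if the law gives no mass to the contour of any $C^1$ hypersurface, seen from any finite or infinite point. Thus the uniform law on a Euclidean sphere is admissible, while that on the surface of a cube is not. For conservative fields the corresponding condition is absolute continuity.*

## 1. RANDOMIZATION IN THE GENERALIZED GRADIENT METHOD

We study the problem

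$$\text{minimize } F(x)\quad\text{subject to}\quad x\in X=\{x\in R^n\mid \psi(x)\le0\},\qquad n\ge2, \tag{1}$$

where $F$ is typically the expectation of a nonconvex nonsmooth function. As in [1], $X$ is compact, $\psi$ is generalized differentiable with a subdifferential $\bar\partial\psi$, and $0\notin\bar\partial\psi(x)$ when $\psi(x)=0$. At such points $N_X(x)$ is the cone generated by $\bar\partial\psi(x)$; elsewhere $N_X(x)=\{0\}$. The Clarke subdifferential $\partial F$ [3] defines the stationary set

$$X^*=\{x\in X\mid 0\in\partial F(x)+N_X(x)\}.$$

Chain rules and sampling supply elements of a larger mapping $D\supseteq\partial F$, whose stationary points may be unrelated to the problem. For generalized differentiable $F$, the convergence theorems of Ermol'ev and Norkin [1] are stated in terms of $D$. To reach $X^*$, they propose in [1, Remark 4.2] to evaluate the gradient at a random nearby point:

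$$x^{k+1}\in\Pi_X(x^k-\rho_kg^k),\qquad g^k\in D(x^k+\delta_ku^k),\qquad k=1,2,\dots \tag{2}$$

Here $\Pi_X$ is the nearest-point projection and $\delta_k\to0$. We take the $u^k$ independent, with a common law $\nu$ on the closed unit ball $B$.

We call a run **Clarke convergent** if its limit points with the least value of $F$ lie in $X^*$, and the limit points of $F(x^k)$ form an interval, possibly a single point, in $F(X^*)$. This is the conclusion of [1, Theorems 4.1 and 5.1] with $\partial F$ in place of $D$. If $F(X^*)$ has empty interior, it implies that $F(x^k)$ converges and that all limit points lie in $X^*$.

The justification given in [1] is that $D=\partial F$ at a random point. This is valid when $\nu$ has a density, since $D$ is single-valued almost everywhere [2], and it extends to the conservative fields of Bolte and Pauwels [4]. It says nothing about random signs, random coordinates, or random points on a sphere.

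For the unconstrained recursion, the perturbation is replaced in [5–7] by a generic initial point and generic steps, assuming definability or local $C^2$ smoothness almost everywhere. The counterexamples of [8] concern exact Clarke subgradients and have other causes. Generalized differentiability and conservativity coincide for semialgebraic data [9] and differ in general [5, 7]. We know of no earlier necessary and sufficient condition on $\nu$ for either class.

**Definition 1.1.** A *contour* is a set

$$C=\{u\mid \varphi(u)=0,\ \nabla\varphi(u)\ne0,\ \langle\nabla\varphi(u),\sigma u-p\rangle=0\}, \tag{3}$$

where $\varphi\in C^1(R^n)$ and the *viewpoint* $(\sigma,p)\in R\times R^n$ is nonzero.

Thus $C$ consists of the points of a hypersurface whose tangent hyperplanes pass through $p/\sigma$ or, when $\sigma=0$, are parallel to $p$.

**THEOREM 1.1.** Let $\rho_k=k^{-a}$ and $\delta_k=k^{-b}$, where $1/2<a\le1$ and $0<b<a$.

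(a) Method (2) is almost surely Clarke convergent for every generalized differentiable pair $(F,D)$, feasible set, initial point and nonanticipating choice of $g^k$ if and only if $\nu(C)=0$ for every contour $C$.

(b) The same holds for all conservative fields $D$ if and only if $\nu$ is absolutely continuous.

Section 2 tests the contour condition on particular laws, and Section 3 relates it to generalized differentiability. Section 4 constructs the counterexamples that prove necessity. It also shows that perturbations drawn from prescribed finite sets, however large, never suffice for the whole class. Section 5 proves sufficiency, allowing stochastic gradients, averaging, general Robbins–Monro steps and arbitrary positive radii tending to zero.

## 2. EXAMPLES OF PERTURBATION LAWS

All laws below are understood to be scaled into $B$.

### 2.1. Independent Coordinates

By the implicit function theorem, a contour is covered by countably many graphs, each expressing one coordinate through the others. By Fubini's theorem it is null for every law with independent atomless coordinates. Such a law may be singular, and even zero-dimensional.

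### 2.2. Spheres

Let $\nu$ be absolutely continuous with respect to area on a $C^1$ hypersurface $S$. If $\varphi$ vanishes on a subset of $S$, then $\nabla\varphi$ is perpendicular to $S$ at the density points of this subset. It is therefore enough to test the contours of $S$ itself.

On the unit $\ell_q$ sphere with $1<q<\infty$, the normal $v(u)=(|u_i|^{q-1}\operatorname{sign}u_i)_i$ satisfies $\langle v(u),u\rangle=1$. The last condition in (3) becomes $\langle v(u),p\rangle=\sigma$. Off the coordinate hyperplanes, $v$ is a diffeomorphism into the dual sphere, whose hyperplane sections have zero area. Hence the uniform law on these spheres vanishes on all contours. It satisfies the condition of Theorem 1.1(a) and violates that of Theorem 1.1(b).

### 2.3. Hyperplanes, Cones and Cylinders

A hyperplane is its own contour, seen from any of its points. The condition therefore fails for laws with an atom, for perturbations of a random proper block of coordinates, and for the uniform laws on the $\ell_1$ and $\ell_\infty$ spheres.

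It also fails for the uniform law on the lateral surface of a circular cone or cylinder in $R^3$, although these laws vanish on hyperplanes.

## 3. GENERALIZED DIFFERENTIABLE FUNCTIONS AND CONTOURS

Throughout, $D$ is an upper semicontinuous mapping with nonempty convex compact values.

**Definition 3.1** [1, 2]. The function $F$ is *generalized differentiable* (GD) with subdifferential $D$ if, for every $y$,

$$\sup_{g\in D(z)}|F(z)-F(y)-\langle g,z-y\rangle|=o(\|z-y\|),\qquad z\to y. \tag{4}$$

**Definition 3.2** [4]. The mapping $D$ is a *conservative field* for a locally Lipschitz function $F$ if, for every Lipschitz curve $\gamma$ and almost every $t$, we have $(F\circ\gamma)'(t)=\langle g,\gamma'(t)\rangle$ for all $g\in D(\gamma(t))$.

We use the following known properties:

— a GD function is locally Lipschitz, and its subdifferential is a conservative field [2], [5, Section 6];

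— a conservative field contains $\partial F$ and is single-valued almost everywhere [4].

When $\nu$ is singular, the method need not avoid the set where $D$ is multivalued.

**Example 3.1.** Let $F=x_1+\dots+x_n$, $X=[0,1]^n$ and $0<\delta_k\le1$. Put $D(z)=\nabla F+[-1,1]z$ on the spheres $\|z\|=\delta_k$, and $D(z)=\{\nabla F\}$ elsewhere. Then (4) holds. With $x^1=0$ and $\|u^k\|=1$, every query is made at a point where $D$ is multivalued.

The next theorem takes the place of avoidance.

**THEOREM 3.1.** Let $(F,D)$ be a GD pair, and let $\nu$ vanish on all contours. Then

$$\lim_{\delta\downarrow0}\ \sup_{x\in X}\int\operatorname{diam}D(x+\delta u)\,\nu(du)=0. \tag{5}$$

Call a vector field $w$ on a set $E$ *normal* if, for every $u\in E$,

$$\langle w(u'),u'-u\rangle=o(\|u'-u\|)\quad\text{as } u'\to u,\ u'\in E.$$

The gradient of a $C^1$ function is normal on its zero set. A linear combination of normal fields with bounded variable coefficients is normal.

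**LEMMA 3.1.** Let $w$ be a nowhere zero normal Borel field on a Borel set $E$ with $\nu(E)>0$. If $\langle w(u),\sigma u-p\rangle=0$ on $E$ for some $(\sigma,p)\ne0$, then some contour has positive $\nu$-measure.

**Proof.** By Lusin's theorem we may assume that $E$ is compact and $w$ is continuous. The functions

$$u\mapsto\sup\left\{\frac{|\langle w(u'),u'-u\rangle|}{\|u'-u\|}\ \Big|\ u'\in E,\ 0<\|u'-u\|<1/l\right\},$$

with $\sup\emptyset=0$, are lower semicontinuous and tend to zero as $l\to\infty$. By Egorov's theorem the convergence is uniform on a compact set $K$ of positive measure. Whitney's extension theorem [10] gives $\varphi\in C^1(R^n)$ with $\varphi=0$ and $\nabla\varphi=w$ on $K$. Hence $K$ lies in the contour (3). Q.E.D.

**Proof of Theorem 3.1.** Subtracting two expansions (4) gives, for every $y$,

$$\sup_{w\in D(z)-D(z)}|\langle w,z-y\rangle|=o(\|z-y\|). \tag{6}$$

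The idea that such differences are normal to the set of multivaluedness comes from Zajíček's treatment of monotone operators [11]. We apply (6) at two different scales.

The function $\operatorname{diam}D$ is upper semicontinuous and locally bounded. If (5) fails, there are therefore $\eta>0$, points $x_j\to y$ and positive numbers $\epsilon_j\to0$ such that the compact sets

$$E_j=\{u\in B\mid\operatorname{diam}D(x_j+\epsilon_ju)\ge\eta\}$$

satisfy $\nu(E_j)\ge\eta$. For $u\in E_j$ and $z=x_j+\epsilon_ju$, let $w_j(u)$ be the lexicographically least vector of norm at least $\eta$ in $D(z)-D(z)$. These fields are Borel and uniformly bounded. By (6), applied at the points of $x_j+\epsilon_jE_j$, each $w_j$ is normal on $E_j$.

Let $(\sigma_j,p_j)$ be the unit vector in the direction of $(\epsilon_j,y-x_j)$. We may assume that it converges to $(\sigma,p)\ne0$. Put $v(u)=\sigma u-p$. The vector $x_j+\epsilon_ju-y$ is a positive multiple of $\sigma_ju-p_j$, so (6), applied now at $y$, gives

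$$\sup_{u\in E_j}|\langle w_j(u),v(u)\rangle|\to0. \tag{7}$$

On $E_i\cap E_j$ define

$$w_{ij}=\langle w_j,v\rangle w_i-\langle w_i,v\rangle w_j .$$

This field is normal and orthogonal to $v$. Suppose that $u$ lies in infinitely many of the sets $E_j$, and fix one such index $i$. Either $\langle w_i(u),v(u)\rangle=0$, or (7) and $\|w_j\|\ge\eta$ show that $w_{ij}(u)\ne0$ for some $j$.

These points $u$ form a set of measure at least $\eta$. Thus one of the countably many fields $w_i$, $w_{ij}$ satisfies the hypotheses of Lemma 3.1 on a set of positive measure. This contradicts the assumption on $\nu$. Q.E.D.

For expectations of finite compositions, which motivate [1], a weaker condition is enough. Call $(F,D)$ a *max–min pair* if $F=\mathbf Ef(\cdot,\theta)$ and $D=\mathbf ED_\theta$, where each $f(\cdot,\theta)$ is a finite composition of maxima, minima and everywhere defined $C^1$ functions, and $D_\theta$ is its chain-rule subdifferential. We require joint measurability and, on bounded sets, an integrable bound for $D_\theta$. Such a pair is GD [1, Section 3].

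**THEOREM 3.2.** Let $(F,D)$ be a max–min pair. Let laws $\nu_k$ on $B$ converge weakly to a law $\nu$ that vanishes on hyperplanes, and let $0<\delta_k\to0$. Then

$$\beta_k:=\sup_{x\in X}\int\operatorname{diam}D(x+\delta_ku)\,\nu_k(du)\to0. \tag{8}$$

**Proof.** Take any $x_k\in X$. Since $\operatorname{diam}D\le\mathbf E\operatorname{diam}D_\theta$, dominated convergence reduces the claim to a fixed $\theta$.

Fixing an argument in every maximum and minimum produces finitely many $C^1$ branches $f_i$. By induction on the composition, $D_\theta(z)$ lies in the convex hull of the gradients of the branches with $f_i(z)=f(z,\theta)$. So $\operatorname{diam}D_\theta(z)\ge\eta$ implies $\varphi(z)=0$ and $\|\nabla\varphi(z)\|\ge\eta$ for some $\varphi=f_i-f_j$.

For fixed $\varphi$ and $\eta>0$, the points $u\in B$ for which $z=x_k+\delta_ku$ has these two properties lie in a slab of width $o(1)$. Along a subsequence of any given subsequence, the slabs converge within $B$ to a hyperplane. By weak convergence their $\nu_k$-measures tend to zero. Q.E.D.

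## 4. COUNTEREXAMPLES WITH A DETERMINISTIC GRADIENT ORACLE

In this section $g^k=g(x^k+\delta_ku^k)$, where $g$ is one fixed Borel selection of $D$.

**THEOREM 4.1.** Let $\rho_k=k^{-a}$ and $\delta_k=k^{-b}$ with $0<b<a\le1$, and let $\varepsilon>0$. Suppose that $\nu(C)>0$ for some contour $C$. Then there are a rectangular box $X$, a GD pair $(F,D)$ with $F$ convex and $C^1$, a selection $g$ and an initial point such that, with probability at least $1-\varepsilon$, method (2) converges to a point outside $X^*$.

If $\sigma\ne0$ and $\nu(C\setminus\{0\})>0$, then $F$ can be taken linear, and the conclusion holds for Lebesgue-almost every initial point in $X$.

The construction places a small copy of the contour around each position that the method can occupy near a prescribed path. The path is chosen so that the limit point sees all these copies edge-on, which is what (4) requires. We need two lemmas.

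**LEMMA 4.1.** Under the assumptions of Theorem 4.1, there are orthonormal coordinates, a compact set $E\subseteq B$ with $\nu(E)>0$, and a continuous normal field $w$ on $E$ whose components satisfy $w_1=1$ and $w_2,\dots,w_n\ge0$, such that one of the following holds:

(I) $\langle w(u),u-p\rangle=0$ on $E$ for some point $p=p_1e_1\notin E$;

(II) $w_2=0$ on $E$.

Case (I) can be arranged if $\sigma\ne0$ and $\nu(C\setminus\{0\})>0$.

**Proof.** First suppose that $\sigma=1$ and $\nu(C\setminus\{0\})>0$. If $\nu$ has an atom $u_0\ne0$, replace $C$ by a hyperplane through $0$ and $u_0$, and take $p=0$. Whether or not there is such an atom, $G=C\setminus\{0,p\}$ now has positive measure.

If $\langle\nabla\varphi,p\rangle\ne0$ on a part of $G$ of positive measure, direct $e_1$ along $p$. Otherwise $\langle\nabla\varphi(u),u\rangle=0$ almost everywhere on $G$. We then discard a null set, replace $p$ by $0$, and choose $e_1$ so that $\partial_1\varphi\ne0$ on a part of $G$ of positive measure.

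If $\sigma=0$, direct $e_2$ along $p$, take $G=C$, and choose $e_1\perp e_2$ with the same property. The only remaining possibility is an atom at the origin. It reduces to $\sigma=0$ by taking for $C$ a hyperplane through the origin.

Put $w=\nabla\varphi/\partial_1\varphi$. Pass to a compact subset of $G$ of positive measure on which $\partial_1\varphi\ne0$ and each $w_i$ keeps its sign. Finally, reverse some of the axes $e_2,\dots,e_n$. Q.E.D.

In case (II) we also need a slow motion along $e_2$ with only countably many possible positions.

**LEMMA 4.2.** There are a convex function $\Phi\in C^1(R)$, a countable set $Q$ and numbers $\bar r_k\to0$ such that the sequence

$$r_1=1,\qquad r_{k+1}=r_k-\rho_k\Phi'(r_k+\delta_ku_2^k)$$

almost surely stays in $Q$ and satisfies $k^{-b/2}\le r_k\le\bar r_k\le1$.

**Proof.** Put $\beta=b/2$. Choose an integer $N\ge1+1/\beta$ and a rational $\kappa>0$ such that $\kappa'=2^{N+1}\kappa\le\min\{1/N,\beta/4\}$. Let $h$ be the Cantor function, extended by $0$ on the left and by $1$ on the right. For $\tau\in[1,2]$ set

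$$\Phi'(t)=\kappa\sum_{j\ge0}2^{-jN}h(2^jt-\tau).$$

This function is continuous and nondecreasing. It vanishes for $t\le0$, and $0<\Phi'(t)\le2\kappa t^N$ for $t>0$. Its value is rational unless some $2^jt-\tau$ lies in the Cantor set.

Let $Q$ be the rational span of the $\rho_k$. The Cantor set has zero length, so by Fubini's theorem we can choose $\tau$ such that $\Phi'(r+\delta_ku_2)$ is rational for $\nu$-almost all $u$, for every $k$ and every $r\in Q$. By induction, $r_k\in Q$ almost surely.

If $k^{-\beta}\le r_k\le1$, then $\delta_k\le r_k$. Since $r-\kappa'r^N$ is increasing on $[0,1]$,

$$r_k\ge r_{k+1}\ge r_k-\kappa'r_k^N\ge k^{-\beta}-\tfrac\beta4k^{-\beta-1}\ge(k+1)^{-\beta}.$$

Finally, if $r_k\ge\eta$ and $\delta_k\le\eta/2$, then $r_k$ decreases by at least $\rho_k\Phi'(\eta/2)$. Since $\sum\rho_k=\infty$, the sequence tends to zero uniformly over all runs. Q.E.D.

**Proof of Theorem 4.1.** Take $E$ and $w$ from Lemma 4.1, and put $p_1=0$ in case (II). Fix $c\in(b,a)$ and define

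$$L=|p_1|+1,\quad \Gamma=|p_1|+2,\quad M=2\Gamma/\nu(E),\quad L'=L+M+1,\quad y_k=-\delta_kp_1 .$$

$1^0$. *The problem.* Let

$$X=[-L',L]\times[0,1]^{n-1},\qquad F(x)=-\lambda x_1+\Phi(x_2)+x_3+\dots+x_n,$$

where $\lambda\in[1,2]$ is chosen below and $\psi$ is the maximum of the affine constraints. The origin is not in $X^*$, since $\partial_1F=-\lambda$ and the constraints on $x_1$ are inactive there.

In case (I) take $\Phi(t)=t$, $r_k=0$ and $R_k=Q=\{0\}$. In case (II) use Lemma 4.2, and choose finite sets $R_k\subset Q\cap[k^{-b/2},\bar r_k]$ such that

$$\mathbf P\{r_k\in R_k\text{ for all }k\}\ge1-\varepsilon/2. \tag{9}$$

Write $x(t,r)=(t,r,0,\dots,0)$.

$2^0$. *Possible positions.* Introduce parameters $M_0,M_1,\dots\in[M,M+1]$. Put $t(k,\emptyset)=L$. For a nonempty set $I\subseteq\{1,\dots,k-1\}$ with least element $j$, put

$$t(k,I)=L+\lambda\sum_{i=j}^{k-1}\rho_i-\rho_jM_0-\sum_{i\in I\setminus\{j\}}\rho_iM_i .$$

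For $I\ne\emptyset$, this affine function of the parameters determines $(k,I)$. Indeed, the coefficient of $M_0$ gives $j$, those of the other $M_i$ give $I$, and that of $\lambda$ gives $k$. Define the *patches*

$$Z(k,I,r)=x(t(k,I),r)+\delta_kE,\qquad r\in Q.$$

Since $w$ is normal and $w_1=1$, every line parallel to $e_1$ meets $E$ in a discrete set, hence in zero length. Draw the parameters independently and uniformly. The difference of two distinct affine functions $t(k,I)$ and $t(k',I')$ then has a density. By Fubini's theorem we can fix the parameters so that

$$\nu\{u\mid x(t(k,I),r)+\delta_ku\in Z(k',I',r')\}=0\quad\text{for all } r,r'\in Q, \tag{10}$$

unless $(k,I)=(k',I')$ or $I=I'=\emptyset$.

$3^0$. *The subdifferential.* Call the patch $Z(k,I,r)$ *active* if

$$0\le t(k,I)-y_k\le Ak^{-c},\qquad r\in R_k,$$

where the constant $A$ is specified in $5^0$. Its *weight* is $M_0$ if $I=\emptyset$, and $M_k$ otherwise. At its point $x(t(k,I),r)+\delta_ku$ the patch *carries* the vector $w(u)$ multiplied by the weight.

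For $z\ne0$, let $D(z)-\nabla F(z)$ be the convex hull of zero and the vectors carried at $z$ by active patches. Let

$$D(0)=\nabla F(0)+(M+1)\max_E\|w\|\,B.$$

Enumerate the active patches. Let $g(z)$ be $\nabla F(z)$ plus the vector carried by the first active patch containing $z$, if there is one.

For each $k$ there are finitely many active patches, and they shrink to the origin as $k\to\infty$. Hence $D$ is upper semicontinuous. At every $y\ne0$, the expansion (4) follows from the normality of $w$.

To check (4) at the origin, take $z=x(t,r)+\delta_ku$ in an active patch. In case (I) we have $z=\delta_k(u-p)+(t-y_k)e_1$, so that

$$|\langle w(u),z\rangle|\le Ak^{-c},\qquad \|z\|\ge k^{-b}\operatorname{dist}(p,E)-Ak^{-c}.$$

In case (II),

$$|\langle w(u),z\rangle|=O(k^{-b}),\qquad\|z\|\ge k^{-b/2}-k^{-b}.$$

Thus for any $\eta>0$ the inequality $|\langle w(u),z\rangle|\le\eta\|z\|$ holds on all but finitely many active patches. On the remaining ones it holds near the origin by normality. Therefore $(F,D)$ is a GD pair.

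$4^0$. *The iterates.* Let $k_*$ be the first $k$ with $\rho_1+\dots+\rho_{k-1}\ge L+L'$. Suppose that $x^{k_1}=x(L,r_{k_1})$ for some $k_1\le k_*$. This holds with $k_1=1$ for the initial point $x(L,r_1)$.

We claim that almost surely $x^k=x(t_k,r_k)$ for all $k\ge k_1$, where $t_k=t(k,I)$ for some $I$. Assume this at step $k$, and say that a *hit* occurs if the query point lies in an active patch. By (10), a hit almost surely has weight $M_0$ if $I=\emptyset$ and weight $M_k$ otherwise, and it requires $t_k\ge y_k$.

In particular, the face $x_1=-L'$ is not reached. Thus $t_{k+1}$ is $t(k+1,I\cup\{k\})$ after a hit, and is $t(k+1,I)$ or $L$ otherwise. In case (II) the second coordinate follows Lemma 4.2, because $w_2=0$. The remaining components of $g$ are positive, so the projection keeps those coordinates at zero. This proves the claim.

Put $d_k=t_k-y_k\le2L$ and $\zeta_k=\Gamma-M\mathbf 1\{u^k\in E\}$. Since $|y_{k+1}-y_k|\le|p_1|\rho_k$, we have

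$$d_{k+1}\le d_k+\Gamma\rho_k, \tag{11}$$

$$d_{k+1}\le d_k+\rho_k\zeta_k\quad\text{if } 0\le d_k\le Ak^{-c}\text{ and } r_k\in R_k. \tag{12}$$

$5^0$. *Confinement.* The $\zeta_k$ are independent and bounded, with mean $-\Gamma$. Let $\alpha=a-c$, and let $J_m$ be the block of $\lceil m^\alpha\rceil$ consecutive indices starting at $m$. On $J_m$ we have $\rho_m/2\le\rho_i\le\rho_m$. By Hoeffding's inequality, the bound

$$\sum_{i\in J_m}\rho_i\zeta_i\le-\frac\Gamma2\sum_{i\in J_m}\rho_i \tag{13}$$

fails with probability at most $\exp(-\nu(E)^2m^\alpha/32)$.

Choose $m_0>k_*$ with $m_0^\alpha\ge8$ such that, with probability at least $1-\varepsilon/2$, (13) holds for all $m\ge m_0$. The right-hand side of (13) is then at most $-\Gamma\rho_{m-1}$. Choose $k_2\ge m_0$ such that

$$\frac\Gamma2\sum_{m_0\le i\le k_2/2}\rho_i>2L+2\Gamma,$$

and set $A=\max\{6\Gamma,2Lk_2^c\}$.

We show by induction that $d_k\le Ak^{-c}$ whenever the event in (9) occurs and (13) holds for all $m\ge m_0$. This is clear if $k\le k_2$ or $d_k<0$. Otherwise, let $m\ge m_0$ be the least index such that $d_i\ge0$ for $m\le i\le k$. By the induction hypothesis, (12) applies for $m\le i<k$.

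Split these indices into consecutive complete blocks and a possibly empty remainder, starting at $m'$. Then $m'>k/2$, and the remainder contributes at most $\Gamma\rho_{m'}(m')^\alpha\le2\Gamma k^{-c}$ to $d_k-d_m$.

If $m=m_0$, then (13) and the choice of $k_2$ give $d_k<0$, which is excluded. So $m>m_0$, and (11) gives $d_m\le\Gamma\rho_{m-1}$. If there is a complete block, it cancels this term, and $d_k\le2\Gamma k^{-c}$. If there is none, then $m>k/2$ and $d_k\le4\Gamma k^{-a}+2\Gamma k^{-c}\le Ak^{-c}$. The induction is complete.

$6^0$. *Convergence.* On the same event, which has probability at least $1-\varepsilon$, we obtain $\limsup t_k\le0$. When $d_k<0$ there is no hit, and $t_{k+1}=\min\{L,t_k+\lambda\rho_k\}$. Hence $d_j\ge0$ for infinitely many $j$. If $j$ is the last such index before $k$, then $t_k\ge y_j-(M+1)\rho_j$. Thus $t_k\to0$ and $x^k\to0\notin X^*$.

$7^0$. *Other initial points in case (I).* In the absence of hits, the coordinates $x_2,\dots,x_n$ vanish after the first step, since $\rho_1=1$. The first coordinate equals $x_1^1+\lambda\sum_{i<k}\rho_i$ until it reaches $L$, at a time $k_1\le k_*$.

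The union of all patches meets each line parallel to $e_1$ in zero length. By Fubini's theorem, for almost every $x^1$ there is almost surely no hit before time $k_1$. Steps $4^0$–$6^0$ now apply. Q.E.D.

A conservative field is not subject to (4) at the limit point, so no viewpoint is needed.

**THEOREM 4.2.** Let the steps and radii be as in Theorem 4.1, let $\varepsilon>0$, and suppose that $\nu$ is not absolutely continuous. Then there are a box $X$, a linear function $F$, a conservative field $D$ for $F$ and a selection $g$ with the following property. From almost every initial point, method (2) converges to a point outside $X^*$ with probability at least $1-\varepsilon$.

**Proof.** Let $\mu\ne0$ be the singular part of $\nu$. Alberti and Marchese [12] associate with $\mu$ a Borel field of subspaces $V(u)$, its decomposability bundle. We use two facts about it.

(A) $V(u)\ne R^n$ for $\mu$-almost all $u$. Indeed, every Lipschitz function is differentiable along $V$ almost everywhere [12, Theorem 1.1], and a measure for which every Lipschitz function is differentiable almost everywhere is absolutely continuous [13, Theorem 1.14].

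(B) Let $K=\{v\mid\langle v,e\rangle\ge\|v\|\cos\vartheta\}$, where $\|e\|=1$ and $0<\vartheta<\pi/2$. Suppose that $V(u)\cap K=\{0\}$ on a Borel set $G$. Then, after removal of a $\mu$-null set, $G$ meets in zero length every Lipschitz curve whose velocity lies in $K$ almost everywhere [12, Lemma 7.5].

By (A), choose a Borel unit field $w\perp V$. Apply (B) to the sets $G_K=\{u\mid K\cap w(u)^\perp=\{0\}\}$, for a countable dense family of pairs $(e,\vartheta)$. Let $E\subseteq B$ be a Borel set of full $\mu$-measure that misses all the removed sets. We claim that for every Lipschitz curve $\gamma$,

$$\langle w(\gamma(t)),\gamma'(t)\rangle=0\quad\text{for almost all } t\in\gamma^{-1}(E). \tag{14}$$

Otherwise, for some cone $K$ of the family, we have $\gamma(t)\in E\cap G_K$ and $\gamma'(t)\in\operatorname{int}K$ on a set of times of positive measure. On a subset of positive measure, $\gamma$ and $\gamma'$ agree with a $C^1$ curve and its derivative. Near a density point of that subset, the $C^1$ curve is injective and has nonzero velocity in $K$. It meets $E\cap G_K$ in positive length, contrary to (B).

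Using Lusin's theorem and the normalization in Lemma 4.1, we may assume that $E$ is compact, $\nu(E)>0$, $w$ is continuous, $w_1=1$ and $w_i\ge0$. Now repeat the proof of Theorem 4.1 as in case (I), with $p_1=0$.

Normality and condition (I) were used there only twice. In $2^0$, lines parallel to $e_1$ had to meet $E$ in zero length, which now follows from (14). In $3^0$ we verified (4), and now we need conservativity instead. It follows from (14), applied to each of the countably many patches, and from the fact that $\gamma'=0$ almost everywhere on $\gamma^{-1}(0)$. Q.E.D.

One may try to approximate an admissible law by finer and finer grids. In the GD class this fails for every rate of refinement.

**THEOREM 4.3.** Let $U_k\subset B$ be arbitrary finite sets, and let $\delta_k\to0$, $\rho_k>0$ and $\sum\rho_k=\infty$. For $F(x)=x_1$ and $X=[-2,2]^n$ there are a GD subdifferential $D$, a selection $g$ and an initial point such that method (2) converges to $0\notin X^*$ for every choice of $u^k\in U_k$.

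**Proof.** Choose $k_1<k_2<\dots$ so that $\delta_k\le4^{-l}$ for $k\ge k_l$ and $\sum_{k_l\le k<k_{l+1}}\rho_k\ge1$. Put $r_k=1$ for $k\le k_1$. Between $k_l$ and $k_{l+1}$, let $r_k$ decrease from $2^{1-l}$ to $2^{-l}$, with decrements proportional to $\rho_k$. Then

$$0<r_k<2,\qquad r_k\to0,\qquad\delta_k=o(r_k),\qquad r_k-r_{k+1}=o(\rho_k).$$

Sufficiently small successive changes of the $r_k$ preserve these relations and make the finite sets $Z_k=r_ke_2+\delta_kU_k$ pairwise disjoint.

Put $g=\rho_k^{-1}(r_k-r_{k+1})e_2$ on $Z_k$, and $g=e_1$ elsewhere. Let $D(z)=\operatorname{conv}\{e_1,g(z)\}$ for $z\ne0$, and let $D(0)$ be a closed ball containing all values of $g$. The sets $Z_k$ accumulate only at the origin, and on $Z_k$ we have

$$|\langle g(z)-e_1,z\rangle|\le o(1)\|z\|+\delta_k=o(\|z\|).$$

Thus (4) holds everywhere. From $x^1=r_1e_2$ the method produces $x^k=r_ke_2\to0$. Q.E.D.

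**Remark 4.1.** These examples use the full freedom in the choice of $D$ that Definitions 3.1 and 3.2 allow, and $D$ has infinitely many patches. Theorems 4.1 and 4.2 also use the projection and the inequality $b<a$. We do not claim that their conditions are necessary for max–min pairs, for unconstrained problems, or for radii $\delta_k=O(\rho_k)$.

## 5. CONVERGENCE WITH STOCHASTIC GRADIENTS AND A NONCONVEX FEASIBLE SET

Consider the averaged method of [1, Section 5] with perturbed query points:

$$x^1\in X,\qquad x^{k+1}\in\Pi_X(x^k-\rho_ks^k),\qquad s^k=\frac1{n_k}\sum_{i=k-n_k+1}^k\xi^i. \tag{15}$$

Let $\mathcal F_k$ be generated by $x^1,\dots,x^k$ and by $u^i,\xi^i$ with $i<k$. Assume that $u^k$ is independent of $\mathcal F_k$ and has a law $\nu_k$ on $B$, and that

$$\mathbf E\{\xi^k\mid\mathcal F_k,u^k\}\in D(x^k+\delta_ku^k),\qquad\|\xi^k\|\le\Lambda.$$

The deterministic positive parameters satisfy

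$$n_k\le\min\{k,\bar n\},\qquad\delta_k\to0,\qquad\sum\rho_k=\infty,\qquad\sum\rho_k^2<\infty.$$

**THEOREM 5.1.** Method (15) is almost surely Clarke convergent in each of the following cases:

(a) $(F,D)$ is a GD pair, and $\nu_k=\nu$ vanishes on all contours;

(b) $(F,D)$ is a max–min pair, and the $\nu_k$ converge weakly to a law vanishing on hyperplanes;

(c) $D$ is a conservative field for $F$, and the $\nu_k$ are absolutely continuous.

Case (c) is the familiar argument of [1, 4]. Case (b) admits finitely supported laws, in contrast with Theorem 4.3. In all three cases (8) holds, by Theorem 3.1, Theorem 3.2 and almost everywhere single-valuedness, respectively. The rest of the proof combines the differential inclusion technique of [14] with the level-crossing argument of [1].

**LEMMA 5.1.** Almost surely the following holds. If $x^{k_j}\to y\notin X^*$ and $\varepsilon>0$, then along a subsequence there are $l_j>k_j$ such that $\|x^k-y\|\le\varepsilon$ for $k_j\le k\le l_j$ and $\lim_jF(x^{l_j})<F(y)$.

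**Proof.** By the Lagrange multiplier rule [3] for the nearest-point problem,

$$x^{k+1}=x^k-\rho_k(s^k+h^k),\qquad h^k\in N(x^{k+1}),\qquad N(x):=N_X(x)\cap\Lambda B.$$

The bound on $h^k$ holds because $x^k\in X$. By the regularity of $\psi$, the mapping $N$ is upper semicontinuous on $X$ and has convex compact values.

Let $\bar g^k=\mathbf E\{\xi^k\mid\mathcal F_k\}$, and let $\bar s^k$ be the average of the $\bar g^i$ over the window in (15). Grouping terms by their lag writes $\sum_k\rho_k(s^k-\bar s^k)$ as a sum of $\bar n$ martingale series bounded in $L^2$. So this series converges almost surely.

Since $\partial F\subseteq D$, Jensen's inequality gives, almost surely for all $k$ and all $x$,

$$\operatorname{dist}(\bar g^k,\partial F(x))\le\beta_k+\sup\{\operatorname{dist}(v,\partial F(x))\mid v\in\partial F(z),\ \|z-x^k\|\le\delta_k\}. \tag{16}$$

Fix a run with these two properties. Interpolate the iterates linearly, giving step $k$ the duration $\rho_k$ and starting the clock at $k_j$. The resulting curves are $2\Lambda$-Lipschitz. Along a subsequence they converge uniformly on $[0,1]$ to a curve $\gamma$ in $X$ with $\gamma(0)=y$.

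Fix $t\in(0,1)$ and $\eta>0$. By (8), (16) and upper semicontinuity, for large $j$ all the vectors $\bar s^k+h^k$ with times near $t$ lie in the convex compact set $\partial F(\gamma(t))+N(\gamma(t))+\eta B$. Summing, and using the convergence of the noise series, we find that the negatives of the difference quotients of $\gamma$ near $t$ lie in this set too. Hence, for almost all $t$,

$$-\gamma'(t)=v+h,\qquad v\in\partial F(\gamma(t)),\quad h\in N(\gamma(t)).$$

The derivative of $\psi\circ\gamma$ vanishes almost everywhere on its zero set. Conservativity of $\bar\partial\psi$ therefore gives $\langle h,\gamma'\rangle=0$ almost everywhere. Conservativity of $D$ then gives

$$F(\gamma(\tau))-F(y)=-\int_0^\tau\|\gamma'(t)\|^2dt.$$

This is negative for every $\tau\in(0,1]$, because $y\notin X^*$ prevents $\gamma$ from being constant on $[0,\tau]$. Take $\tau<\min\{1,\varepsilon/(4\Lambda)\}$, and let $l_j$ be the first index whose time exceeds $\tau$. Q.E.D.

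**Proof of Theorem 5.1.**

$1^0$. A limit point with the least value of $F$ lies in $X^*$, since otherwise Lemma 5.1 would produce a smaller limit value.

$2^0$. Since $\|x^{k+1}-x^k\|\to0$, the limit points of $F(x^k)$ form an interval. Let $f_1<f_2$ be interior points of it. There are indices $k_j<m_j$, with $k_j\to\infty$, such that

$$F(x^{k_j})\le f_1<F(x^k)\quad(k_j<k\le m_j),\qquad F(x^{m_j})>f_2.$$

We may assume that $x^{k_j}\to y$, and then $F(y)=f_1$. Suppose that $y\notin X^*$. Apply Lemma 5.1 with $\varepsilon$ so small that $F<f_2$ on $y+\varepsilon B$. Then $l_j<m_j$, so $F(x^{l_j})>F(y)$, contrary to the lemma. Thus $f_1\in F(X^*)$. Since $X^*$ is compact, the endpoints of the interval also belong to $F(X^*)$. Q.E.D.

**Proof of Theorem 1.1.** Sufficiency is Theorem 5.1(a) and (c), with $n_k=1$ and $\xi^k=g^k$. Necessity follows from Theorems 4.1 and 4.2, because a run that converges to a point outside $X^*$ is not Clarke convergent. Q.E.D.
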